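\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\def\inner#1#2{\langle #1,#2\rangle}
\def\g{{\bf g}}\def\h{{\bf h}}\def\u{{\bf u}}\def\v{{\bf v}}\def\w{{\bf w}}
\def\x{{\bf x}}\def\y{{\bf y}}\def\z{{\bf z}}\def\0{{\bf 0}}\def\1{{\bf 1}}
\def\OM{{\mathcal O}}\def\ZM{{\mathcal Z}}\def\XM{{\mathcal X}}\def\SM{{\mathcal S}}
\def\fH{{\mathcal H}}\def\RB{{\mathbb R}}

\title{Universal and Near-Optimal Approximation of the Weak Gap\\ for Monotone Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

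\begin{abstract}
The weak gap is the standard accuracy measure for monotone variational inequalities, but evaluating it is a nonconcave maximization problem.
We determine how well it can be approximated in polynomial time.
For monotone polynomial operators of degree $n$ on $\RB^d$, the best ratio is $\widetilde\Theta(n^2)$, independently of the dimension: we attain $\OM(n^2\log^2n)$ and prove that $cn^2/\log^2n$ is NP-hard.
Our method is universal.
If the $(p-1)$-th derivative of the operator is $\nu$-H\"older continuous, it attains the ratio $\OM(\epsilon^{-1/(p+\nu)})$ at accuracy $\epsilon$ without knowing $p$, $\nu$, or the H\"older constant.
Improving this ratio by more than a constant factor takes exponentially many oracle calls.
We also show that making use of two candidate points, one of which is an $\epsilon$-weak solution, can be as expensive as solving the problem from scratch.
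\end{abstract}

\section{Introduction}

Let $\ZM\subset\RB^d$ be compact and convex, and let $F$ be a monotone operator. The associated variational inequality (VI) is to
\begin{align}
\label{eq:VI}
\text{find }\z^*\in\ZM\quad\text{with}\quad\inner{F(\z^*)}{\u-\z^*}\geq0\quad\text{for every }\u\in\ZM.
\end{align}
This model covers convex minimization, convex-concave saddle-point problems, and equilibria of monotone games~\cite{FP}.
The accuracy of a point $\z\in\ZM$ is commonly measured by the \emph{weak gap}
\begin{align}
\label{eq:gap}
m(\z)=\max_{\u\in\ZM}\inner{F(\u)}{\z-\u},
\end{align}
and $\z$ is an \emph{$\epsilon$-weak solution} if $m(\z)\leq\epsilon$.
The same quantity is known as the dual or Minty gap. It is the Fitzpatrick function~\cite{Fitz} of $F$ plus the normal cone of $\ZM$, evaluated at $(\z,\0)$.

The cost of \emph{finding} an $\epsilon$-weak solution is well understood.
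First-order methods use $\OM(\epsilon^{-1})$ calls for Lipschitz operators~\cite{Nem04}.
When $\nabla^{p-1}F$ is Lipschitz, Newton and tensor extragradient methods use $\widetilde\OM(\epsilon^{-2/(p+1)})$ calls~\cite{MS12,BL,ABJS}, and recent accelerated methods reach the optimal exponent $2/(3p-1)$~\cite{ZhangH,ZhangX,JY}.
Liu, Lui, and Luo~\cite{LLL} treated H\"older continuous derivatives and gave a universal method.
They point out that adaptive schemes for convex minimization do not carry over directly, because those schemes monitor the objective value and the weak gap is in general unavailable. Their line search is built to avoid it.

Much less is known about \emph{evaluating} the weak gap of a given point.
For affine $F$, problem~\eqref{eq:gap} is a concave quadratic program.
For certain structured operators, conic representations give tractable reformulations of the VI~\cite{JN}.
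For a general Lipschitz operator, the usual comparison between weak and strong solutions (see, e.g., \cite{MS10}) recognizes the accuracy $\epsilon$ only up to a factor $\OM(\epsilon^{-1/2})$.
Related hardness results concern deciding the Minty condition for nonmonotone operators~\cite{AFSZ} and recognizing monotonicity itself~\cite{LSSV}.
We know of no earlier constant-factor approximation of \eqref{eq:gap}, even for monotone cubic operators.

In this paper, we show that monotonicity and higher-order smoothness together make \eqref{eq:gap} approximately concave.
From operator values at dyadic scales on both sides of $\z$, we build a vector field that serves as a supergradient, with a loss that does not depend on $d$.
Our contributions are the following.
\begin{itemize}
\item We give a universal polynomial-time method for the weak gap. Its ratio is $\OM(n^2\log^2n)$ for polynomial operators of degree $n$, polylogarithmic in $1/\epsilon$ for analytic operators, and $\OM(\epsilon^{-1/(p+\nu)})$ when $\nabla^{p-1}F$ is $\nu$-H\"older continuous.
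\item We prove that the ratio $cn^2/\log^2n$ is NP-hard, so the exponent $2$ is exact. The method needs monotonicity on the reflection of $\ZM$ through $\z$ as well as on $\ZM$. Without this condition, no dimension-free ratio is possible even for quadratic operators, unless ${\rm P}={\rm NP}$.
\item We prove that the H\"older ratio is optimal among all methods that make subexponentially many oracle calls. The lower bound applies to every accuracy measure between the weak gap and the best accuracy certificate. We also bound the cost of selecting between two candidate solutions, with matching exponents when $\nu=1$.
\end{itemize}
Table~\ref{tab:main} lists the approximation ratios.

\begin{table}[t]
\caption{Ratios for testing the weak gap. Here $\kappa_{p,\nu}\asymp\epsilon^{-1/(p+\nu)}$ is defined in \eqref{eq:kappa}, and $\gamma>0$ is arbitrary. The hard instances of the last row have $\kappa_{2,1}\leq3\sqrt d$.}
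\label{tab:main}
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Operator & Monotone on & Polynomial time & Intractable\\
\midrule
Polynomial of degree $n$ & $\RB^d$ & $\OM(n^2\log^2n)$ (Cor.~\ref{cor:main}) & $cn^2/\log^2n$ (Thm.~\ref{thm:degree})\\
$\nu$-H\"older $\nabla^{p-1}F$ & $\RB^d$ & $\OM(\kappa_{p,\nu}\,p^2\log^2p)$ (Thm.~\ref{thm:main}) & $c_p\kappa_{p,\nu}$ (Thm.~\ref{thm:exp})\\
Quadratic & $\ZM$ only & $4\kappa_{2,1}$ (Lemma~\ref{lem:local}) & $d^{1/2-\gamma}$ (Thm.~\ref{thm:boundary})\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Organization}
Section~\ref{sec:prelim} fixes the model.
Section~\ref{sec:method} develops the universal method.
Sections~\ref{sec:np} and~\ref{sec:oracle} contain the hardness results and the oracle lower bounds.
Section~\ref{sec:discussion} relates them to convex and convex-concave problems.

\section{Preliminaries}
\label{sec:prelim}

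Norms are Euclidean norms and the operator norms they induce. For $r>0$, let
$\XM_r=\{\x:\z+\x\in\ZM,\ \|\x\|\leq r\}$, where $\z$ is the point being evaluated, and put
\begin{align*}
\ell(\x)=-\inner{F(\z+\x)}{\x},\qquad m_r(\z)=\max_{\x\in\XM_r}\ell(\x).
\end{align*}

\begin{definition}[Gap test]
Given $\z\in\ZM$ and $\epsilon>0$, a \emph{test with ratio $K\geq1$} accepts if $m(\z)\leq\epsilon$ and rejects if $m(\z)>K\epsilon$.
\end{definition}
Randomized algorithms must be correct with probability at least $2/3$ on every instance. A tensor-oracle call returns $F,\nabla F,\ldots,\nabla^{p-1}F$ at one point.

\begin{assumption}
\label{ass:basic}
The diameter of $\ZM$ is at most $D$. There is a convex set $\Omega\supseteq\ZM$ such that $F$ is monotone on $\Omega$, is of class $C^{p-1}$ near $\Omega$, and satisfies
\begin{align*}
\|\nabla^{p-1}F(\u)-\nabla^{p-1}F(\u')\|\leq\fH_{p,\nu}\|\u-\u'\|^\nu\qquad(\u,\u'\in\Omega),
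\end{align*}
where $p\geq2$ and $\nu\in[0,1]$.
\end{assumption}

\begin{assumption}
\label{ass:reflect}
The set $\Omega$ also contains the reflection $2\z-\ZM$.
\end{assumption}
Assumption~\ref{ass:reflect} is automatic in the common setting $\Omega=\RB^d$. It is in force only where stated.

Write $q=p+\nu$, and let $\bar F_p(\cdot;\z)$ be the Taylor polynomial of $F$ at $\z$ of degree $p-1$. The integral remainder formula gives~\cite[Section~2]{LLL}
\begin{align}
\label{eq:taylor}
\|F(\u)-\bar F_p(\u;\z)\|\leq C_{p,\nu}\fH_{p,\nu}\|\u-\z\|^{q-1}\qquad(\u\in\Omega),
\end{align}
where $C_{p,\nu}=\frac1{(p-2)!}\int_0^1(1-t)^{p-2}t^\nu dt\leq1$ and $C_{p,1}=1/p!$. Our bounds are expressed through
\begin{align}
\label{eq:kappa}
\kappa=\kappa_{p,\nu}=\max\left\{1,\left(C_{p,\nu}\fH_{p,\nu}D^q/\epsilon\right)^{1/q}\right\}.
\end{align}
If $r\leq D/\kappa$, then \eqref{eq:taylor} and $q\geq2$ imply
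\begin{align}
\label{eq:line}
|\inner{F(\z+t\x)-\bar F_p(\z+t\x;\z)}{\x}|\leq\epsilon|t|\qquad(\x\in\XM_r)
\end{align}
for $t\in[0,1]$, and for $t\in[-1,1]$ under Assumption~\ref{ass:reflect}.

The first lemma is an elementary localization argument.

\begin{lemma}
\label{lem:local}
Under Assumption~\ref{ass:basic}, we have $m_r(\z)\leq m(\z)\leq(D/r)m_r(\z)$ for $0<r\leq D$.
Moreover, one tensor-oracle call suffices for a test with ratio $4\kappa$. For $p=2$, this test amounts to a convex program.
\end{lemma}
\begin{proof}
For $\x\in\XM_D$ and $t=r/D$, monotonicity gives $\ell(t\x)\geq t\ell(\x)$, and $t\x\in\XM_r$. This proves the first claim.

Take $r=D/\kappa$. Compute the maximum of $-\inner{\bar F_p(\z+\x;\z)}{\x}$ over $\XM_r$ from below, with error at most $\epsilon$, and accept if the result is at most $2\epsilon$.
By \eqref{eq:line}, the test accepts when $m(\z)\leq\epsilon$. Acceptance implies $m_r(\z)\leq4\epsilon$, and hence $m(\z)\leq4\kappa\epsilon$.
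For $p=2$ the objective is concave, since monotonicity makes $\nabla F(\z)$ positive semidefinite on the span of $\ZM-\z$.
\end{proof}

For $p\geq3$ this test maximizes a nonconcave polynomial, so it does not give an efficient algorithm. For polynomial $F$ it may simply restate \eqref{eq:gap}.
Our method rests instead on the following classical property of gradient and cutting-plane schemes~\cite{NY}, which requires no monotonicity.

\begin{lemma}
\label{lem:search}
Let $\XM\ni\0$ be compact and convex with diameter at most $D$. Let $\Phi:\XM\to\RB^d$ be any map with $\|\Phi\|\leq M$, where $MD\geq\epsilon$. A finite set $\SM\subset\XM$ with
\begin{align}
\label{eq:search}
\min_{\x\in\SM}\inner{\Phi(\x)}{\x-\y}\leq\epsilon\qquad\text{for every }\y\in\XM
\end{align}
is generated by $\lceil(MD/\epsilon)^2\rceil$ projected gradient steps. If $\XM$ contains a ball of radius $r_0$, such a set is also generated by $\OM(d^2\log(2MD^2/(r_0\epsilon)))$ steps of the ellipsoid method.
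\end{lemma}
\begin{proof}
After $N$ projected steps with stepsize $D/(M\sqrt N)$, the average of $\inner{\Phi(\x_i)}{\x_i-\y}$ is at most $MD/\sqrt N$.

In the ellipsoid method, cut with $\Phi$ at feasible centers and with a separating hyperplane at the others. Stop if $\Phi$ vanishes. Put $\eta=\epsilon/(MD)$.
After the stated number of steps, the ellipsoid has smaller volume than the subset $\y+\eta(\XM-\y)$ of $\XM$.
Some point $\y'$ of this subset was therefore cut off at a feasible center $\x$. Then $\inner{\Phi(\x)}{\x-\y'}\leq0$ and $\|\y-\y'\|\leq\eta D$, which gives \eqref{eq:search}.
\end{proof}

We also use two classical inequalities~\cite{BE}. Let $P$ be a polynomial of degree at most $n$ with $|P|\leq1$ on $[-1,1]$. Then $|P'|\leq n^2$ on $[-1,1]$ (Markov), and $|P(s)|\leq T_n(|s|)$ for $|s|\geq1$ (Chebyshev). Here $T_n$ is the Chebyshev polynomial, so $T_n(\cosh a)=\cosh(na)$.

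\section{Universal Method for the Weak Gap}
\label{sec:method}

Throughout this section, Assumptions~\ref{ass:basic} and~\ref{ass:reflect} hold and $n=p-1$. For $\x\in\XM_D\cup(-\XM_D)$, define
\begin{align*}
Q(\x)=\inner{F(\z+\x)-F(\z)}{\x},\qquad
G(\x)=\frac{F(\z+\x)-F(\z-\x)}2,\qquad
\bar Q(\x)=\inner{G(\x)}{\x}.
\end{align*}
The map $G$ is odd and monotone, $Q\geq0$, and $2\bar Q(\x)=Q(\x)+Q(-\x)$. Hence
\begin{align}
\label{eq:basic}
\ell(\x)=-\inner{F(\z)}{\x}-Q(\x),\qquad Q(\x)\leq2\bar Q(\x),\qquad \bar Q(\x/2)\leq\bar Q(\x)/2.
\end{align}
Let $S$ be the symmetric part of $\nabla F(\z)$. It is positive semidefinite on the span of $\XM_D$.

We need a substitute for a subgradient of the nonconvex function $\bar Q$. The vector $G(\x)$ is unsuitable, because adding a skew-symmetric linear map to $G$ changes it without changing $\bar Q$. Differences between consecutive scales cancel every linear map. This leads us to set
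\begin{align*}
\g_k=2^kG(2^{-k}\x),\qquad a_k=\sqrt{\inner{\g_k}{\x}+\epsilon},\qquad a_\infty=\sqrt{\inner{S\x}{\x}+\epsilon},
\end{align*}
and, for an integer $L\geq1$,
\begin{align}
\label{eq:field}
\Gamma_L(\x)=\sum_{k=0}^{L-1}\frac{\g_k-\g_{k+1}}{a_k+a_{k+1}}+\frac{S\x}{a_\infty},
\qquad
\Phi_L(\x)=F(\z)+16a_0\Gamma_L(\x).
\end{align}
The quantities $\g_k$ and $a_k$ depend on $\x$, and $a_0^2=\bar Q(\x)+\epsilon$.
Algorithm~\ref{alg:main} applies Lemma~\ref{lem:search} to $\Phi_L$. It uses operator values and a single Jacobian.

\begin{algorithm}[t]
\caption{Universal Weak-Gap Approximation}
\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\z\in\ZM$, accuracy $\epsilon>0$, diameter bound $D$, and grid size $J\geq1$
\STATE \textbf{for} $j=0,\ldots,J$ and $L=1,\ldots,J$
\STATE \quad Compute a set $\SM_{j,L}$ satisfying \eqref{eq:search} for $\Phi=\Phi_L$ and $\XM=\XM_{2^{-j}D}$
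\STATE \textbf{end for}
\STATE Let $\hat\x$ maximize $\ell$ over $\{\0\}\cup\bigcup_{j,L}\SM_{j,L}$
\STATE \textbf{Output:} the estimate $\hat m=\ell(\hat\x)$ and the witness $\z+\hat\x$
\end{algorithmic}
\end{algorithm}

The analysis begins with an inequality that uses monotonicity alone. Like Korn's inequality, it controls a field, up to a linear map, by its symmetric part. The summation over dyadic scales follows the classical treatment of Zygmund functions~\cite{Zyg}.

\begin{lemma}
\label{lem:korn}
Let $\x,\y\in\XM_D$, and suppose $\bar Q(t\y)\leq\beta t^2$ for all $t\in[0,1]$. Then
\begin{align*}
\inner{\Gamma_L(\x)}{\y}\leq6L(\sqrt\beta+a_0).
\end{align*}
\end{lemma}
\begin{proof}
Put $\lambda=\sqrt\beta+a_0$. Let $\h\in\XM_D$ and $t\in(0,1]$. Since $G$ is odd, monotonicity at the two pairs $(\h,\pm t\y)$ gives
\begin{align*}
|t\inner{G(\h)}{\y}+\inner{G(t\y)}{\h}|\leq\bar Q(\h)+\bar Q(t\y)\leq\bar Q(\h)+\lambda^2t^2.
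\end{align*}
From the expression inside the absolute value, subtract twice the same expression at $\h/2$. The terms containing $G(t\y)$ cancel. With \eqref{eq:basic}, we obtain
\begin{align}
\label{eq:twoscale}
t\inner{G(\h)-2G(\h/2)}{\y}\leq\bar Q(\h)+2\bar Q(\h/2)+3\lambda^2t^2\leq2\bar Q(\h)+3\lambda^2t^2.
\end{align}
Choose $\h=2^{-k}\x$ and $t=2^{-k}a_k/\lambda$. Then
\begin{align*}
\lambda^2t^2=\bar Q(\h)+4^{-k}\epsilon\leq a_0^2\leq\lambda^2,
\end{align*}
so $t\leq1$ and $\bar Q(\h)\leq\lambda^2t^2$. Multiplying \eqref{eq:twoscale} by $2^k/t$ yields $\inner{\g_k-\g_{k+1}}{\y}\leq5\lambda a_k$.
Each of the first $L$ terms of $\Gamma_L(\x)$ therefore contributes at most $5\lambda$.

Finally, $\inner{S\y}{\y}=\lim_{t\to0}\bar Q(t\y)/t^2\leq\beta$. The Cauchy--Schwarz inequality for $S$ bounds the contribution of the last term by $\sqrt\beta\leq\lambda$.
\end{proof}

Smoothness enters through two estimates along lines. The first supplies the hypothesis of Lemma~\ref{lem:korn}. The second shows that $\OM(\log p)$ scales are enough.

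\begin{lemma}
\label{lem:lines}
Let $r\leq D/\kappa$ and $\x,\y\in\XM_r$.
\begin{enumerate}
\item[(a)] If $|t|\leq1/(4n^2)$, then $Q(t\y)\leq5n^2t^2(Q(\y)+\epsilon)$.
\item[(b)] If $2^L\geq2n^4$, then $\inner{\Gamma_L(\x)}{\x}\geq a_0/2-2\sqrt\epsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Put $B=Q(\y)+\epsilon$ and $\varphi(t)=\inner{\bar F_p(\z+t\y;\z)-F(\z)}{\y}$. This polynomial has degree at most $n$ and vanishes at $0$.
For $t\in[0,1]$, monotonicity gives $0\leq\inner{F(\z+t\y)-F(\z)}{\y}\leq Q(\y)$, so $|\varphi(t)|\leq B$ by \eqref{eq:line}.
Markov's inequality gives $|\varphi'|\leq2n^2B$ on $[0,1]$.

For $-1/(4n^2)\leq t\leq0$, we have $|2t-1|\leq1+1/(2n^2)\leq\cosh(1/n)$. Chebyshev's inequality then gives $|\varphi'(t)|\leq2n^2B\cosh1\leq4n^2B$.
Using \eqref{eq:line} once more, for $|t|\leq1/(4n^2)$ we get
\begin{align*}
Q(t\y)\leq|t|\,(|\varphi(t)|+\epsilon|t|)\leq5n^2Bt^2.
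\end{align*}

(b) Now let $\varphi(t)=\frac12\inner{\bar F_p(\z+t\x;\z)-\bar F_p(\z-t\x;\z)}{\x}$, so that $\varphi(0)=0$ and $\varphi'(0)=\inner{S\x}{\x}$.
On $[-1,1]$ we have $|\varphi(t)-\inner{G(t\x)}{\x}|\leq\epsilon|t|$ and $|\inner{G(t\x)}{\x}|\leq\bar Q(\x)$. Thus $|\varphi|\leq a_0^2$, and two applications of Markov's inequality give $|\varphi''|\leq n^4a_0^2$. At $t=2^{-L}$,
\begin{align*}
\inner{\g_L}{\x}\leq\frac{\varphi(t)}t+\epsilon\leq\inner{S\x}{\x}+\frac{a_0^2}4+\epsilon.
\end{align*}
Hence $a_L\leq a_\infty+a_0/2+\sqrt\epsilon$. Since $\inner{\g_k-\g_{k+1}}{\x}=a_k^2-a_{k+1}^2$, the sum in \eqref{eq:field} telescopes:
\[
\inner{\Gamma_L(\x)}{\x}=a_0-a_L+a_\infty-\frac\epsilon{a_\infty}\geq\frac{a_0}2-2\sqrt\epsilon.\qedhere
\]
\end{proof}

These estimates combine into an approximate concavity inequality for $\ell$. Inequalities of a similar form underlie gradient methods for continuous submodular maximization~\cite{HSK}.

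\begin{lemma}
\label{lem:concave}
Let $r\leq D/\kappa$, $2^L\geq2n^4$, and $\theta=1/(11520\,n^2L^2)$. For all $\x,\y\in\XM_r$,
\begin{align}
\label{eq:concave}
\theta\,\ell(\y)\leq\ell(\x)+\inner{\Phi_L(\x)}{\x-\theta\y}+65\epsilon.
\end{align}
\end{lemma}
\begin{proof}
By \eqref{eq:basic}, $\inner{F(\z)}{\x}\geq-\ell(\x)-2a_0^2$. Lemma~\ref{lem:lines}(b) and Young's inequality give
\begin{align}
\label{eq:atx}
\inner{\Phi_L(\x)}{\x}\geq-\ell(\x)+6a_0^2-32a_0\sqrt\epsilon\geq-\ell(\x)+2a_0^2-64\epsilon.
\end{align}
Put $B=Q(\y)+\epsilon$ and $\sigma=1/(4n^2)$. By Lemma~\ref{lem:lines}(a), Lemma~\ref{lem:korn} applies to $\sigma\y$ with $\beta=5n^2\sigma^2B$. Dividing its conclusion by $\sigma$ gives
$\inner{\Gamma_L(\x)}{\y}\leq6L(n\sqrt{5B}+4n^2a_0)$. Therefore
\begin{align*}
16\theta a_0\inner{\Gamma_L(\x)}{\y}
&\leq96\theta Ln\sqrt{5B}\,a_0+384\theta Ln^2a_0^2\\
&\leq\left(a_0^2+11520\,\theta^2L^2n^2B\right)+a_0^2=2a_0^2+\theta B.
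\end{align*}
Since $\inner{F(\z)}{\y}=-\ell(\y)-Q(\y)$, it follows that
$\inner{\Phi_L(\x)}{\theta\y}\leq-\theta\ell(\y)+2a_0^2+\epsilon$.
Subtracting this from \eqref{eq:atx} proves \eqref{eq:concave}.
\end{proof}

To state the running time, let $\Lambda$ bound $\|\nabla F\|$ on the convex hull of $\ZM\cup(2\z-\ZM)$, and suppose a number $\chi\geq2+(D\|F(\z)\|+\Lambda D^2)/\epsilon$ is known. It is used only to set the parameters in Lemma~\ref{lem:search}.

\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ with the following property. Suppose Assumptions~\ref{ass:basic} and~\ref{ass:reflect} hold for some $(p,\nu)$, and $2^J\geq\max\{\kappa_{p,\nu},2p^4\}$. Then the output of Algorithm~\ref{alg:main} satisfies
\begin{align}
\label{eq:main}
\hat m\leq m(\z)\leq C(p\log p)^2\,\kappa_{p,\nu}\,(\hat m+\epsilon).
\end{align}
If $\ZM$ is given by a separation oracle and contains a ball of radius $r_0$, the running time is polynomial in $d$, $J$, $\log\chi$, and $\log(D/r_0)$. With projections instead, $\OM(J^5\chi^3)$ operator evaluations suffice in every dimension.
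\end{theorem}
\begin{proof}
The first inequality holds because $\z+\hat\x\in\ZM$. Also $\hat m\geq\ell(\0)=0$.

Consider the grid point $j=\lceil\log_2\kappa\rceil$, $L=\lceil\log_2(2n^4)\rceil$, and let $r=2^{-j}D$. Let $\y$ maximize $\ell$ over $\XM_r$.
Since $\theta\y\in\XM_r$, condition \eqref{eq:search} gives a point $\x\in\SM_{j,L}$ with $\inner{\Phi_L(\x)}{\x-\theta\y}\leq\epsilon$.
Lemma~\ref{lem:concave} yields $\theta m_r(\z)\leq\hat m+66\epsilon$. By Lemma~\ref{lem:local} and $D/r\leq2\kappa$,
\begin{align*}
m(\z)\leq23040\,n^2L^2\kappa\,(\hat m+66\epsilon),
\end{align*}
which proves \eqref{eq:main}.

For the cost, note that $\|\g_k\|,\|S\x\|\leq\Lambda D$, that $a_k,a_\infty\geq\sqrt\epsilon$, and that $a_0^2\leq\chi\epsilon$. Hence $D\|\Phi_L\|/\epsilon\leq33L\chi^{3/2}$.
One value of $\Phi_L$ costs $2(L+1)$ operator evaluations. The set $\XM_{2^{-j}D}$ contains $2^{-j}(\ZM-\z)$, and thus a ball of radius $2^{-j}r_0$. Both claims now follow from Lemma~\ref{lem:search}.
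\end{proof}

Given a target ratio $K\geq2$, take $J=\lceil2\log_2K\rceil$ and accept when $\hat m\leq\epsilon$. Taking $C\geq2$, this is a test with ratio $K$ as soon as $K\geq2C(p\log p)^2\kappa_{p,\nu}$ for \emph{some} pair $(p,\nu)$. The algorithm does not need to know which pair.

\begin{corollary}
\label{cor:main}
Let $F$ be monotone on $\RB^d$. In polynomial time, Algorithm~\ref{alg:main} gives $\hat m\leq m(\z)\leq K(\hat m+\epsilon)$ in each of the following cases.
\begin{enumerate}
\item[(a)] $F$ is a polynomial map of degree at most $n$, where $n\geq2$, and $K=\OM(n^2\log^2n)$.
\item[(b)] $\|\nabla^kF\|\leq Mk!\rho^{-k}$ on the convex hull of $\ZM\cup(2\z-\ZM)$ for all $k\geq2$, and $K=\OM((1+D/\rho)(s\log s)^2)$, where $s=\lceil\log(3+M\rho/\epsilon)\rceil$.
\end{enumerate}
\end{corollary}
\begin{proof}
In (a), take $p=n+1$, so that $\fH_{p,1}=0$ and $\kappa=1$. In (b), take $p=s$ and $\nu=1$. Then $C_{p,1}\fH_{p,1}\leq M\rho^{-p}$, so $\kappa\leq\max\{1,(D/\rho)(M\rho/\epsilon)^{1/(p+1)}\}\leq\max\{1,eD/\rho\}$.
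\end{proof}

An error of norm $\epsilon/D$ in $\Phi_L$ changes \eqref{eq:concave} by at most $\epsilon$. With the usual rounding in the ellipsoid method~\cite{GLS}, part (a) therefore gives polynomial bit complexity for rational operators of fixed degree on full-dimensional rational polytopes.

\section{Hardness for Polynomial Operators}
\label{sec:np}

We first show that the quadratic dependence on the degree in Corollary~\ref{cor:main} is necessary.
The reduction uses a planar monotone field $V$ for which $\inner{V(\u)}{\u}$ nearly vanishes on two rays and is large between them.

\begin{lemma}
\label{lem:gadget}
For every sufficiently large integer $k$, there are a positive rational $\rho=\OM(k^{-2}\log^2k)$ and a monotone polynomial map $V:\RB^2\to\RB^2$, with rational coefficients and degree at most $9k$, such that
\begin{align}
\label{eq:gadget}
\left|\inner{V(t,\xi t)}{(t,\xi t)}-t^2(1-\xi^2)^2\right|\leq200\rho t\qquad(0\leq t\leq1,\ |\xi|\leq1).
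\end{align}
\end{lemma}
\begin{proof}
Choose a rational $\rho$ between $(20\log k/k)^2$ and twice that value. For large $k$, we have $k^{-2}\leq\rho\leq1$. Define
\begin{align*}
E(t)=\frac{T_k(1-2t)}{T_k(1+2\rho)},\qquad R(t)=\frac{1-E(t)}{t+\rho},\qquad \Delta=R'+R^2.
\end{align*}
Since $E(-\rho)=1$, the function $R$ is a polynomial of degree $k-1$. Put
\begin{align*}
P_1=\tfrac23\Delta,\qquad P_2=\tfrac49\Delta^2-\tfrac13\Delta R^2,\qquad\Theta(t)=\frac1\rho\int_0^t(P_1^2+P_2^2),
\end{align*}
and let
\begin{align*}
V_0(t,y)&=\left(t-2y^2R(t)-\tfrac13y^4R(t)^3,\ \tfrac43y^3R(t)^2\right),\\
V(t,y)&=V_0(t,y)+(\Theta(t),0)+\rho(1+t^2+y^2)^4\,(t,y).
\end{align*}
The degree of $V$ is at most $9k$.

\emph{Monotonicity.} Let $\h=(a,b)$ and $\zeta=(1+y^2R^2)a-2yRb$. Differentiating and substituting $R'=\Delta-R^2$ gives
\begin{align*}
\inner{\nabla V_0\,\h}{\h}
&=\zeta^2-\Delta(2y^2+y^4R^2)a^2+\tfrac83\Delta y^3R\,ab\\
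&=\left(\zeta-\tfrac23\Delta y^2a\right)^2-(P_1y^2+P_2y^4)a^2,
\end{align*}
where the second line uses $2yRb=(1+y^2R^2)a-\zeta$. By Young's inequality,
\begin{align*}
P_1y^2+P_2y^4\leq\Theta'(t)+\tfrac\rho4(y^4+y^8)\leq\Theta'(t)+\rho(1+t^2+y^2)^4.
\end{align*}
The two terms added to $V_0$ contribute at least $\Theta'(t)a^2+\rho(1+t^2+y^2)^4\|\h\|^2$ to the quadratic form. Thus $V$ is monotone on $\RB^2$.

\emph{The estimate.} We have $T_k(1+2\rho)\geq\frac12\exp(k\sqrt\rho)\geq k^{20}/2$. On $[0,1]$, it follows that $|E|\leq2k^{-20}$, $|E'|\leq4k^{-18}$, and $0\leq R\leq2/(t+\rho)\leq2k^2$. Consequently,
\begin{align*}
|\Delta|=\left|\frac{E'}{t+\rho}+\frac{E(1-E)}{(t+\rho)^2}\right|\leq8k^{-16}.
\end{align*}
So $P_1,P_2=\OM(k^{-12})$ on $[0,1]$, and $0\leq\Theta\leq\rho$ there for large $k$.

Let $\omega=tR(t)\in[0,2]$. Since $1-\omega=E+\rho R$, we have $t|1-\omega|\leq3\rho$. Moreover,
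\begin{align*}
\inner{V_0(t,\xi t)}{(t,\xi t)}=t^2\left(1-2\xi^2\omega+\tfrac43\xi^4\omega^2-\tfrac13\xi^4\omega^3\right).
\end{align*}
The bracket equals $(1-\xi^2)^2$ at $\omega=1$ and is $12$-Lipschitz in $\omega\in[0,2]$. This causes an error of at most $36\rho t$. The other two terms of $V$ contribute at most $\rho t$ and $162\rho t$. The sum is below $200\rho t$.
\end{proof}

\begin{theorem}
\label{thm:degree}
There are absolute constants $c>0$ and $n_0$ such that, for every fixed $n\geq n_0$, testing the weak gap with ratio $cn^2/\log^2n$ is NP-hard. This holds for polytopes $\ZM$ and explicitly given polynomial operators of degree at most $n$ that are monotone on $\RB^d$.
\end{theorem}
\begin{proof}
By H\aa stad~\cite{Has01}, it is NP-hard to distinguish satisfiable formulas with exactly three literals per clause from those in which every assignment violates at least $1/9$ of the clauses.
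Given such a formula, let $\lambda_i$ be the fraction of all literal occurrences that involve variable $i$. Represent a literal by $y_i$ or $-y_i$ according to its sign, and set
\begin{align*}
\ZM=\{(t,\y):0\leq t\leq1,\ |y_i|\leq t\text{ for all }i,\ \text{the literals of each clause sum to at least }-t\}.
\end{align*}
Take $V=(V_1,V_2)$ from Lemma~\ref{lem:gadget} with $k=\lfloor n/9\rfloor$. Let $\z=\0$ and
\begin{align*}
F(t,\y)=\Big(\sum_i\lambda_iV_1(t,y_i)-400\rho,\ \big(\lambda_iV_2(t,y_i)\big)_i\Big).
\end{align*}
Up to a constant, $F$ is a nonnegative combination of copies of $V$ acting on the planes $(t,y_i)$. It is therefore monotone. For $(t,\y)\in\ZM$ with $t>0$, put $\xi_i=y_i/t$. By \eqref{eq:gadget},
\begin{align}
\label{eq:sat}
200\rho t\leq\ell(t,\y)+t^2\sum_i\lambda_i(1-\xi_i^2)^2\leq600\rho t.
\end{align}
A satisfying assignment gives a feasible point with $t=1$ and $\xi_i=\pm1$. In that case $m(\0)\geq200\rho$.

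In the other case, round a feasible $\y$ to an assignment by its signs. In a violated clause the three literals are nonpositive and sum to at least $-t$, so one of them has $|\xi_i|\leq1/3$. The variables with $|\xi_i|\leq1/3$ thus have total weight at least $1/27$. The sum in \eqref{eq:sat} is then at least $\frac1{27}\cdot\frac{64}{81}\geq\frac1{36}$, and
\begin{align*}
m(\0)\leq\max_t\left(600\rho t-t^2/36\right)=9(600\rho)^2.
\end{align*}
Let $\epsilon$ be this last number. The bounds in the two cases differ by the factor $1/(16200\rho)$, which exceeds $cn^2/\log^2n$ for a suitable $c$.
\end{proof}

Next we show that Assumption~\ref{ass:reflect} cannot be dropped.

\begin{theorem}
\label{thm:boundary}
For every $\gamma\in(0,1/2)$, testing the weak gap with ratio $d^{1/2-\gamma}$ is NP-hard for quadratic operators that are monotone on $\ZM$. This holds on instances with $\kappa_{2,1}\leq3\sqrt d$.
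\end{theorem}
\begin{proof}
Consider a graph on $d$ vertices with adjacency matrix $A$ and independence number $\alpha$. Let $\ZM=\{\u\geq\0:\|\u\|\leq1\}$, $D=2$, $\z=\0$, and
\begin{align*}
F(\u)=d\,B(\u)-\1,\qquad B(\u)_i=u_i^2+\sum_{j\sim i}(2u_iu_j-u_j^2).
\end{align*}
Write $\bar u_i=u_i+\sum_{j\sim i}u_j$ and $U={\rm diag}(u_i)$. Then $\nabla B(\u)=2\,{\rm diag}(\bar u_i)+2(UA-AU)$.
The second term is skew-symmetric, so $F$ is monotone on $\ZM$. Also, $\nabla B$ is linear in $\u$ with $\|\nabla B(\u)\|\leq6\sqrt d\|\u\|$. We may thus take $\fH_{2,1}=6d^{3/2}$, which gives $\kappa_{2,1}\leq3\sqrt d$ for $\epsilon\geq1$.

We have $\ell(\u)=s-dW$, where $s=\sum_iu_i$ and $W=\sum_iu_i^2\bar u_i$. Placing the value $1/(2\sqrt d)$ on a maximum independent set shows that $m(\0)\geq3\alpha/(8\sqrt d)$.

For an upper bound we use the weighted Caro--Wei argument (cf.~\cite{AS}). Give each vertex with $u_i>0$ an independent exponential clock of rate $u_i$. The vertices that ring before all their neighbors form an independent set, so $\sum_{u_i>0}u_i/\bar u_i\leq\alpha$. The power-mean and Cauchy--Schwarz inequalities give
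\begin{align*}
s^{3/2}/\sqrt d\leq\sum_iu_i^{3/2}\leq\sqrt{\alpha W}.
\end{align*}
Hence $\ell(\u)\leq s-s^3/\alpha\leq\sqrt\alpha$.

For each fixed $\eta\in(0,1/2)$, it is NP-hard to distinguish $\alpha\leq d^\eta$ from $\alpha\geq d^{1-\eta}$~\cite{Has99,Zuc}. Choose a rational $\eta\leq\gamma/2$ and $\epsilon=\lceil d^{\eta/2}\rceil$. In the first case $m(\0)\leq\epsilon$. In the second, $m(\0)/\epsilon\geq\frac3{16}d^{1/2-3\eta/2}>d^{1/2-\gamma}$ for large $d$.
\end{proof}

These instances have $\kappa_{p,\nu}=1$ for every $p\geq3$. When monotonicity holds only on $\ZM$, smoothness beyond a Lipschitz Jacobian therefore does not improve the exponent $1/3$ that Lemma~\ref{lem:local} attains in polynomial time, unless ${\rm P}={\rm NP}$.

\section{Oracle Lower Bounds}
\label{sec:oracle}

We now turn to the factor $\kappa$ in Theorem~\ref{thm:main}. The operators in this section are smooth and monotone on $\RB^d$. The lower bounds remain valid if the oracle returns all derivatives.

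Fix a smooth convex function $\psi$ with $\psi(t)=0$ for $t\leq0$ and $\psi(t)=t-1$ for $t\geq2$. Then $0\leq\psi'\leq1$ and $t-1\leq\psi(t)\leq\max\{t,0\}$.

We construct each instance $F_0$ on a ball of radius $R_0$ with an accuracy level $\epsilon_0$. Its derivatives of orders $p-1$ and $p$ will be bounded in terms of $p$ alone, so it has a H\"older constant $B_p\geq1$ valid for all $\nu\in[0,1]$.
With $\tau=D/(2R_0)$, the operator $\u\mapsto\frac\epsilon{\epsilon_0\tau}F_0(\u/\tau)$ on the dilated ball has all gaps multiplied by $\epsilon/\epsilon_0$. When $\kappa>1$, it satisfies Assumption~\ref{ass:basic} with the prescribed $\fH_{p,\nu}$ provided that
\begin{align}
\label{eq:scale}
B_p(2R_0)^q/\epsilon_0\leq\kappa^q.
\end{align}
We use the spherical cap bound~\cite{Ball}: if $\w$ is uniform on the unit sphere of $\RB^k$ and $\|\y\|\leq1$, then $\Pr(\inner\w\y\geq t)\leq\exp(-kt^2/2)$ for $t>0$.

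Our first bound allows the algorithm a stronger promise on the accepting side. Following the notion of an accuracy certificate~\cite{NOR}, define
\begin{align*}
m^+(\z)=\inf\ \max_{\u\in\ZM}\sum_i\lambda_i\inner{F(\u_i)}{\u_i-\u},
\end{align*}
where the infimum is over all representations $\z=\sum_i\lambda_i\u_i$ as a convex combination of points of $\ZM$.
Monotonicity gives $m\leq m^+$. The usual analyses of averaged iterates, including those in \cite{Nem04,LLL}, bound $m^+$.

\begin{theorem}
\label{thm:exp}
For each $p\geq2$ there is $c_p\in(0,1)$ such that the following holds. Let $d\geq2$ and $1\leq K\leq c_p\kappa_{p,\nu}$, and let $\ZM$ be a ball of diameter $D$ centered at $\z$.
Suppose a randomized algorithm accepts when $m^+(\z)\leq\epsilon$ and rejects when $m(\z)>K\epsilon$, for all operators satisfying Assumption~\ref{ass:basic} with $\Omega=\RB^d$. Then it makes at least $\frac13\exp((d-1)/200)$ oracle calls in the worst case.
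In particular, so does every test with ratio $K$.
\end{theorem}
\begin{proof}
For a $1$-Lipschitz function $h$ on $\RB^{d-1}$, define $F_h(x,\y)=(x-2h(\y),\y)$. This operator is monotone, because the increments between any two points satisfy
\begin{align*}
(\Delta x)^2-2\Delta x\,\Delta h+\|\Delta\y\|^2\geq(\Delta x-\Delta h)^2.
\end{align*}
Take $\z=(-4,\0)$, $R_0=800K$, and $\epsilon_0=400$. Then
\begin{align}
\label{eq:Fh}
\inner{F_h(x,\y)}{\z-(x,\y)}=(h(\y)+2)^2-\|\y\|^2-(x-h(\y)+2)^2.
\end{align}
For a unit vector $\w$, let
\begin{align*}
h_0(\y)=\tfrac1{10}\sqrt{1+\|\y\|^2},\qquad
h_1=h_0+\psi(\inner\w\y-h_0),\qquad
h_2=h_0-\tfrac12\psi(\inner\w\y-h_0).
\end{align*}
The gradient of $h_1$ is a convex combination of $\nabla h_0$ and $\w$, and $\|\nabla h_2\|\leq\frac3{20}+\frac12$. So all three functions are $1$-Lipschitz.
Along a unit-speed line, $h_0$ has the form $\frac1{10}\sqrt{b^2+t^2}$ with $b\geq1$. By the chain rule and polarization, the derivatives of the three functions of each positive order are bounded independently of $d$. Condition \eqref{eq:scale} holds if $c_p$ is small enough.

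\emph{The operator $F_{h_1}$ must be rejected.} Let $t=R_0/4$. Then $t-1\leq h_1(t\w)\leq t$, and the point $(h_1(t\w)-2,t\w)$ is within distance $2t+2\leq R_0$ of $\z$. By \eqref{eq:Fh}, $m(\z)\geq(t+1)^2-t^2>K\epsilon_0$.

\emph{The operator $F_{h_2}$ must be accepted.} For $t\geq0$,
\begin{align*}
\frac{h_2(t\w)+h_2(-t\w)}2=h_0(t\w)-\frac14\psi(t-h_0(t\w))\leq\frac54h_0(t\w)-\frac{t-1}4\leq\frac{3-t}8.
\end{align*}
The left side is positive at $t=0$, so it equals $-2$ for some $t\leq19$. For this $t$, the points $\u_\pm=(-4,\pm t\w)$ average to $\z$, and their operator values sum to zero. Hence
$m^+(\z)\leq\frac12\sum_\pm\inner{F_{h_2}(\u_\pm)}{\u_\pm-\z}=t^2\leq\epsilon_0$.

\emph{The two cases are indistinguishable.} Choose $\w$ uniformly at random and run the algorithm on $F_{h_0}$ for at most $N$ calls, where $N$ is its budget. The three operators coincide on the open set where $\inner\w\y<h_0(\y)$. Since $h_0(\y)>\|\y\|/10$, each query falls outside this set with probability at most $\exp(-(d-1)/200)$. If none does, the runs on $F_{h_1}$ and $F_{h_2}$ are identical. Their acceptance probabilities differ by at least $1/3$, so $N\exp(-(d-1)/200)\geq1/3$.
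\end{proof}

A simple way to make a minimization method universal is to run it with several parameter guesses and keep the best output. For VIs, one might hope to achieve the same effect without evaluating the gap, by allowing a new output point.

\begin{definition}[Selection]
A \emph{selection method with ratio $K\geq1$} receives two points of $\ZM$, at least one of which is an $\epsilon$-weak solution. It must return some $\hat\z\in\ZM$ with $m(\hat\z)\leq K\epsilon$. Its queries lie in $\ZM$.
\end{definition}

\begin{theorem}
\label{thm:select}
For each $p\geq2$ there is $c_p\in(0,1)$ such that the following holds under Assumption~\ref{ass:basic}.
\begin{enumerate}
\item[(a)] Suppose $N=\lfloor c_p(\kappa/K)^{2q/(3q-4)}\rfloor\geq2$. In a dimension $d=\OM(K^2N^3\log N)$, every randomized selection method with ratio $K$ needs at least $N$ tensor-oracle calls.
\item[(b)] If $\nu=1$, then $\widetilde\OM(1+(\kappa/K)^{2q/(3q-4)})$ calls suffice for a deterministic method.
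\end{enumerate}
\end{theorem}
\begin{proof}
(a) We use smooth flat gates on a random orthonormal frame, as in \cite{CDHS,ZhangH}. Here the chain is closed into a cycle and coupled to the operator $F_h$ from the previous proof.

Let $\phi(t)=\psi(t-1)$. This function is nondecreasing and $1$-Lipschitz, vanishes for $t\leq1$, equals $t-2$ for $t\geq3$, and satisfies $\max\{0,t-2\}\leq\phi(t)\leq|t|$. Set
\begin{align*}
\beta=24N,\qquad a=24K\beta,\qquad R_0=2a\sqrt N,\qquad\epsilon_0=2\beta^2.
\end{align*}
The feasible ball is centered at the origin of $\RB\times\RB^{d-1}$, and the candidates are $(\pm\beta,\0)$.
For a sign $\sigma$ and orthonormal vectors $\v_0,\ldots,\v_N\in\RB^{d-1}$, write $x_i=\inner{\v_i}\x$ and define
\begin{align*}
A(\x)&=(\beta+\phi(x_N))\v_1+\sum_{i=1}^{N-1}\phi(x_i)\v_{i+1},\\
F(s,\x)&=\big(s-2\sigma\phi(x_0),\ \x-A(\x)+\phi(x_N-x_0)(\v_N-\v_0)\big).
\end{align*}
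Let $\x'=\x-x_0\v_0$. Then $F$ is the sum of three monotone maps. The first is $(s-2\sigma\phi(x_0),x_0\v_0)$. The second is $(0,\x'-A(\x'))$, where $A$ is nonexpansive on $\v_0^\perp$. The third is the gradient of a convex function of $x_N-x_0$.
Orthonormality gives $\|\nabla^kA\|\leq\sup|\phi^{(k)}|$ for $k\geq1$, so the derivative bounds depend only on the order. The left side of \eqref{eq:scale} is at most $2304^{p+1}B_pK^qN^{(3q-4)/2}$, and so \eqref{eq:scale} holds for small $c_p$.

\emph{The candidate $(\sigma\beta,\0)$ is an $\epsilon_0$-weak solution.} Let $\u=(s,\x)$ and $\delta=x_N-x_0$. The first two maps contribute to $\inner{F(\u)}{(\sigma\beta,\0)-\u}$ the amounts
\begin{align*}
(s-2\sigma\phi(x_0))(\sigma\beta-s)-x_0^2&\leq(\beta/2-\phi(x_0))^2-x_0^2\leq\beta^2/4-\beta\phi(x_0),\\
\inner{A(\x')}{\x'}-\|\x'\|^2&\leq\tfrac12(\|A(\x')\|^2-\|\x'\|^2)\leq\beta^2/2+\beta\phi(x_N).
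\end{align*}
The third contributes $-\delta\phi(\delta)$. The quantity $\beta(\phi(x_N)-\phi(x_0))-\delta\phi(\delta)$ is nonpositive if $\delta\leq0$. Otherwise it is at most $\delta(\beta+2-\delta)\leq\beta^2$. The total is thus at most $\epsilon_0$.

\emph{Every feasible $\hat\z=(\hat s,\hat\x)$ with $\sigma\hat s\leq0$ and $|\hat x_0|,|\hat x_N|<1/2$ has $m(\hat\z)>K\epsilon_0$.}
First suppose $\hat x_1\leq a/4$. The point $\u=(\sigma(a-2),a\sum_{i=0}^N\v_i)$ is feasible, and
\begin{align*}
F(\u)=\Big(-\sigma(a-2),\ a\v_0-\beta\v_1+2\sum_{i=1}^N\v_i\Big).
\end{align*}
We have $\inner{F(\u)}\u\leq a(4+2N-\beta)$ and $\inner{F(\u)}{\hat\z}\geq-a/2-\beta\hat x_1-2\sqrt NR_0$. Hence
\begin{align*}
m(\hat\z)\geq a(\beta-6N-9/2)-\beta\hat x_1\geq a\beta/4.
\end{align*}
If $\hat x_1>a/4$, use the feasible point $\u=\hat\z-(0,\hat x_1\v_1/2)$ instead. The $\v_1$-component of $F(\u)$ is $\hat x_1/2-\beta\geq2\beta$, so again $m(\hat\z)\geq a\beta/4$. In both cases the bound equals $3K\epsilon_0$.

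\emph{The sign stays hidden for $N-1$ calls.} Choose the frame and $\sigma$ uniformly and independently. Simulate an algorithm with $N-1$ calls by answering its $j$-th query with
\begin{align*}
F^{(j)}(s,\x)=\Big(s,\ \x-\beta\v_1-\sum_{i=1}^{j-1}\phi(x_i)\v_{i+1}\Big).
\end{align*}
Count its output as the $N$-th point, and extend the algorithm by arbitrary feasible choices on inconsistent transcripts.
The $j$-th point depends only on the random seed and on $\v_1,\ldots,\v_{j-1}$. Given these, each $\v_i$ with $i\in\{0,j,\ldots,N\}$ is uniform on the sphere of a subspace of dimension at least $d-N$.

Take $d=N+\lceil8R_0^2\log(20N(N+1))\rceil$. By the cap bound and a union bound, with probability at least $9/10$ the $j$-th point has $|x_i|<1/2$ for all such $i$ and all $j$.
On this event $F=F^{(j)}$ near the $j$-th point, so the simulated run is the true run.
The simulated output is independent of $\sigma$, so $\sigma\hat s\leq0$ with probability at least $1/2$. The algorithm therefore fails with probability at least $2/5$ on some instance.

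(b) We use \cite[Theorem~3.3]{ZhangH}. On a compact convex set $\XM$ of diameter at most $D'$, it finds $\w$ with $\max_{\u\in\XM}\inner{F(\w)}{\w-\u}\leq\epsilon$ in $\widetilde\OM(1+(\fH_{p,1}D'^{\,p+1}/\epsilon)^{2/(3p-1)})$ calls. (Take the tangent residual there to be $\epsilon/D'$.)
For each candidate $\z_i$, apply this result to $\XM=\{\u\in\ZM:\|\u-\z_i\|\leq3D/K\}$, and call the result $\w_i$. The cost is as claimed.
Return the $\w_i$ with the smaller strong gap $\max_{\u\in\ZM}\inner{F(\w_i)}{\w_i-\u}$. This number is determined by one call and is at least $m(\w_i)$.

It remains to show that the strong gap of $\w_i$ is at most $K\epsilon$ when $m(\z_i)\leq\epsilon$. For $K\leq3$ this holds because $\XM=\ZM$.
For $K>3$, adding $\inner{F(\w_i)}{\z_i-\w_i}\leq\epsilon$ to the guarantee on $\w_i$ gives $\inner{F(\w_i)}{\z_i-\u}\leq2\epsilon$ on $\XM$. Contracting $\ZM$ toward $\z_i$ by the factor $3/K$ extends this to the bound $2K\epsilon/3$ on $\ZM$. Since also $\inner{F(\w_i)}{\w_i-\z_i}\leq\epsilon\leq K\epsilon/3$, the claim follows.
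\end{proof}

For $\nu=1$ and constant $K$, the cost of selection is $\widetilde\Theta(\epsilon^{-2/(3p-1)})$. This is the cost of solving the VI with no candidates at all~\cite{ZhangH,ZhangX}.

\section{Discussion}
\label{sec:discussion}

Convex minimization and convex-concave saddle-point problems are the natural benchmarks.
Each has an accuracy measure between $m$ and $m^+$, namely the objective residual and the duality gap~\cite{NOR}. Both measures can be computed by convex programming.
For these two classes, the task in Theorem~\ref{thm:exp} is therefore solvable in polynomial time with $K=2$.
Saddle-point problems and general monotone VIs have the same optimal exponent for finding a solution~\cite{ZhangX,Li}, but they are exponentially far apart for checking one.

The same theorem limits reformulations.
By Krauss~\cite{Krauss}, a monotone operator can be represented by a function $\Psi(\z,\u)$ that is convex in $\z$, concave in $\u$, and satisfies
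\begin{align*}
\inner{F(\u)}{\z-\u}\leq\Psi(\z,\u)\leq\inner{F(\z)}{\z-\u}.
\end{align*}
Jensen's inequality gives $m(\z)\leq\max_{\u\in\ZM}\Psi(\z,\u)\leq m^+(\z)$. The middle term is a concave maximization, so polynomially many values of $\Psi$ approximate it.
Hence no rule that assigns such a $\Psi$ to every smooth monotone operator can be evaluated with polynomially many oracle calls.

Theorem~\ref{thm:select} also explains a design choice in \cite{LLL}. A universal VI method cannot cheaply be obtained by comparing the outputs of several runs on the strength of their weak-gap guarantees alone. It needs further evidence, such as a residual test or an explicit certificate.

Some questions remain. A factor $\log^4n$ separates Corollary~\ref{cor:main} from Theorem~\ref{thm:degree}. The upper bound for selection is proved here only for $\nu=1$. The absolute constant in Theorem~\ref{thm:main} is large, and we have not studied the practical performance of the method.

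\section{Conclusion}

We have shown that higher-order smoothness makes the weak gap of a monotone VI approximable in polynomial time, with ratios that do not depend on the dimension.
One method attains the ratio $\widetilde\OM(n^2)$ for polynomial operators of degree $n$ and $\OM(\epsilon^{-1/(p+\nu)})$ for H\"older continuous derivatives.
The first ratio is optimal up to logarithms unless ${\rm P}={\rm NP}$. The second is optimal for fixed $p$ among methods that make subexponentially many oracle calls.

\begin{thebibliography}{99}\small
\bibitem{ABJS} D.~Adil, B.~Bullins, A.~Jambulapati, and S.~Sachdeva. Optimal methods for higher-order smooth monotone variational inequalities. arXiv:2205.06167, 2022.
\bibitem{AS} N.~Alon and J.~Spencer. \emph{The Probabilistic Method}. Wiley, 4th edition, 2016.
\bibitem{AFSZ} I.~Anagnostides, G.~Farina, T.~Sandholm, and B.~H. Zhang. A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432, 2025.
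\bibitem{Ball} K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}. Cambridge University Press, 1997.
\bibitem{BE} P.~Borwein and T.~Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.
\bibitem{BL} B.~Bullins and K.~A. Lai. Higher-order methods for convex-concave min-max optimization and monotone variational inequalities. \emph{SIAM J. Optim.}, 32, 2022.
\bibitem{CDHS} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184, 2020.
\bibitem{FP} F.~Facchinei and J.-S. Pang. \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, 2003.
\bibitem{Fitz} S.~Fitzpatrick. Representing monotone operators by convex functions. \emph{Proc. Centre Math. Anal. Austral. Nat. Univ.}, 20, 1988.
\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
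\bibitem{HSK} H.~Hassani, M.~Soltanolkotabi, and A.~Karbasi. Gradient methods for submodular maximization. In \emph{NeurIPS}, 2017.
\bibitem{Has99} J.~H\aa stad. Clique is hard to approximate within $n^{1-\epsilon}$. \emph{Acta Math.}, 182, 1999.
\bibitem{Has01} J.~H\aa stad. Some optimal inapproximability results. \emph{J. ACM}, 48, 2001.
\bibitem{JY} R.~Jiang and T.~Yoon. Anchored extra-proximal methods: Optimal higher-order methods for monotone inclusion problems. arXiv:2609.30212, 2026.
\bibitem{JN} A.~Juditsky and A.~Nemirovski. On well-structured convex-concave saddle point problems and variational inequalities with monotone operators. arXiv:2102.01002, 2021.
\bibitem{Krauss} E.~Krauss. A representation of arbitrary maximal monotone operators via subgradients of skew-symmetric saddle functions. \emph{Nonlinear Anal.}, 9, 1985.
\bibitem{LSSV} V.~Leon, I.~Sakos, R.~Sim, and A.~Varvitsiotis. Certifying concavity and monotonicity in games via sum-of-squares hierarchies. arXiv:2512.10292, 2025.
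\bibitem{Li} Y.~Li, H.~Zhang, C.~Zhang, W.~Wu, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin. Near-optimal higher-order oracle complexity for convex--concave minimax optimization. arXiv:2609.28246, 2026.
\bibitem{LLL} C.~Liu, J.~C.~S. Lui, and L.~Luo. Universal tensor methods for monotone variational inequalities. arXiv:2212.07824, 2022.
\bibitem{MS10} R.~D.~C. Monteiro and B.~F. Svaiter. On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. \emph{SIAM J. Optim.}, 20, 2010.
\bibitem{MS12} R.~D.~C. Monteiro and B.~F. Svaiter. Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems. \emph{SIAM J. Optim.}, 22, 2012.
\bibitem{Nem04} A.~Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. \emph{SIAM J. Optim.}, 15, 2004.
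\bibitem{NOR} A.~Nemirovski, S.~Onn, and U.~G. Rothblum. Accuracy certificates for computational problems with convex structure. \emph{Math. Oper. Res.}, 35, 2010.
\bibitem{NY} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{ZhangH} H.~Zhang, W.~Wu, C.~Zhang, C.~Fang, H.~Li, and Z.~Lin. Matching higher-order oracle complexity for smooth monotone variational inequalities. arXiv:2609.13462, 2026.
\bibitem{ZhangX} X.~Zhang, L.~Chen, L.~Pan, C.~Liu, J.~Yang, and J.~Zhang. Optimal high-order methods for solving monotone variational inequalities. arXiv:2609.23557, 2026.
\bibitem{Zuc} D.~Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. \emph{Theory Comput.}, 3, 2007.
\bibitem{Zyg} A.~Zygmund. Smooth functions. \emph{Duke Math. J.}, 12, 1945.
\end{thebibliography}

\end{document}
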